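\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Krivulin's Solution to a Tropical Extremal Problem with Linear Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the minimization of $\bm{x}^{-}A\bm{x}$ under the constraint $B\bm{x}\leq\bm{x}$ over an idempotent semifield. Krivulin found the minimum and all minimizers in closed form. We verify both formulas directly from the semifield axioms and one application of the pigeonhole principle. The proof uses no spectral theory, no solvability theorem for linear inequalities and no binomial expansion, and it applies to reducible matrices as it stands. Two numerical examples illustrate the argument.
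\end{abstract}

\section{Introduction}

Tropical (idempotent) algebra \cite{Baccelli,Butkovic} gives a linear form to many questions about schedules, networks and discrete event systems. Some of the resulting extremal problems can be solved by explicit formulas. A basic instance is to minimize $\bm{x}^{-}A\bm{x}$ subject to $B\bm{x}\leq\bm{x}$, which in project scheduling means minimizing the largest flow time under precedence constraints \cite{KrivulinMulti}. Krivulin \cite{Krivulin} solved it completely when at least one of $A$ and $B$ is irreducible.

The proof in \cite{Krivulin} treats the unknown minimum as a parameter in a linear inequality. It quotes the extremal property of the spectral radius and a theorem on the existence and form of solutions to such inequalities. The existence condition is then expanded by a binomial identity for traces, regrouped, and solved for the parameter. Irreducibility was removed in \cite{KrivulinMulti} by means of the block-triangular normal form, and the parametric scheme was carried to more general problems in \cite{KrivulinConstrained,KrivulinExtremal,KrivulinDirect}. The shortest proof of this kind that we know combines the scheme with \cite[Lemma~2]{KrivulinExtremal}, which solves the linear inequality by quoting a result of Carr\'e \cite{Carre}.

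Over the reals, the minimum can also be found as an optimal cycle ratio \cite{Lawler}, or as the least parameter for which a weighted graph has no positive circuit \cite{Zorzenon}. To reach Krivulin's theorem this way, one needs the circuit criterion for solvability, a description of all solutions, and a translation from circuits to traces.

In this paper we prove the theorem without a parameter and without quoting any result. We take the number $\theta$ given by Krivulin's formula, put $C=\theta^{-1}A\oplus B$, and check two inequalities. The first, $\theta\leq\bm{x}^{-}A\bm{x}$ for feasible $\bm{x}$, follows from monotonicity. The second, $C^{n}\leq C^{\ast}$, follows by deleting one cycle from a product of $n$ matrix entries. The two results quoted in \cite{Krivulin} then come out as special cases.

The individual steps are classical, and our contribution is to show that they suffice. Cycle deletion is the usual proof of Carr\'e's inequality \cite{Carre,Baccelli,Butkovic}. The passage from $C^{n}\leq C^{\ast}$ to the solution set is that of \cite[Proposition~2.5]{Sergeev} and \cite[Lemma~2]{KrivulinExtremal}. The cyclic shift that we apply to one scalar product also underlies the binomial identity in \cite{Krivulin}. The plan of proving a bound and then attaining it appears for the unconstrained problem in \cite[Lemma~4]{KrivulinExtremal}, where the bound comes from eigenvectors.

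Section~\ref{S-PR} fixes the notation. Section~\ref{S-CEP} states the problem, proves the theorem, and ends with consequences and examples.

\section{Preliminary Results}\label{S-PR}

We use the notation of \cite{Krivulin} and need only definitions and their immediate consequences.

\subsection{Idempotent Semifield}

Throughout, $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ is a commutative semiring in which $a\oplus a=a$ and each nonzero element has a multiplicative inverse. Products are written by juxtaposition, and $a\leq b$ means $a\oplus b=b$. Both operations preserve this order, and a sum is at most $c$ exactly when each of its terms is.

As in \cite{Krivulin}, the order is linear and each element has a $k$th root for every integer $k\geq1$. Thus $a\oplus b$ is the larger of $a$ and $b$, and $a^{1/k}\leq b$ is equivalent to $a\leq b^{k}$. The standard model is $\mathbb{R}_{\max,+}$, where $\oplus=\max$, $\otimes=+$, $\mathbb{0}=-\infty$ and $\mathbb{1}=0$.

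\subsection{Vector and Matrix Algebra}

Vectors and matrices are added and multiplied by the usual formulas with $\oplus$ and $\otimes$, and are compared entry by entry. A column $\bm{x}\in\mathbb{X}^{n}$ is called regular when all its entries are nonzero, and then $\bm{x}^{-}$ denotes the row $(x_{1}^{-1},\ldots,x_{n}^{-1})$.

For $M=(m_{ij})\in\mathbb{X}^{n\times n}$, let $M^{0}=I$ be the identity matrix, and put
\begin{gather*}
\tr M=m_{11}\oplus\cdots\oplus m_{nn},
\qquad
\Tr(M)=\tr M\oplus\cdots\oplus\tr M^{n},
\\
M^{\ast}=I\oplus M\oplus\cdots\oplus M^{n-1}.
\end{gather*}
The spectral radius of $M$ is the scalar $\bigoplus_{k=1}^{n}\tr^{1/k}(M^{k})$.

\subsection{Linear Inequalities}

For a regular vector $\bm{x}$ and a scalar $\mu$, we have
\begin{equation}
\bm{x}^{-}M\bm{x}\leq\mu
\quad\Longleftrightarrow\quad
M\bm{x}\leq\mu\bm{x}
\quad\Longrightarrow\quad
\tr M\leq\mu.
\label{E-basic}
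\end{equation}
Indeed, each of the first two inequalities says that $m_{ij}x_{j}\leq\mu x_{i}$ for all $i,j$, and taking $j=i$ gives the third.

\section{A Constrained Extremal Problem}\label{S-CEP}

Let $A,B\in\mathbb{X}^{n\times n}$. We study the problem
\begin{equation}
\min\ \bm{x}^{-}A\bm{x},
\qquad
B\bm{x}\leq\bm{x},
\label{P-main}
\end{equation}
over regular vectors $\bm{x}$. A regular vector that satisfies the constraint is called feasible.

\subsection{The Main Result}

The following statement contains the main theorem of \cite{Krivulin}, whose irreducibility assumption we omit. All exponents $i_{1},\ldots,i_{k}$ are nonnegative integers.

\begin{theorem}\label{T-main}
Let $\Tr(B)\leq\mathbb{1}$, and define
\begin{equation}
\theta
=
\bigoplus_{k=1}^{n}\ \bigoplus_{0\leq i_{1}+\cdots+i_{k}\leq n-k}\tr^{1/k}(AB^{i_{1}}\cdots AB^{i_{k}}).
\label{E-theta}
\end{equation}
Assume that $A$ has spectral radius $\lambda>\mathbb{0}$ or, more generally, that $\theta>\mathbb{0}$.

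Then problem \eqref{P-main} has minimum $\theta$, and its minimizers are exactly the vectors
\begin{equation}
\bm{x}=(\theta^{-1}A\oplus B)^{\ast}\bm{u},
\qquad
\bm{u}\ \text{regular}.
\label{E-x}
\end{equation}
\end{theorem}

\begin{proof}
The terms of \eqref{E-theta} with $i_{1}=\cdots=i_{k}=0$ add up to $\lambda$, so $\theta>\mathbb{0}$ in either case. Put $C=(c_{ij})=\theta^{-1}A\oplus B$. We check two inequalities and then read off the solutions.

\emph{Every feasible $\bm{x}$ satisfies $\theta\leq\bm{x}^{-}A\bm{x}$.}
Let $\mu=\bm{x}^{-}A\bm{x}$. Applying $A\bm{x}\leq\mu\bm{x}$ and $B\bm{x}\leq\bm{x}$ one factor at a time gives
$$
AB^{i_{1}}\cdots AB^{i_{k}}\bm{x}\leq\mu^{k}\bm{x}.
$$
By \eqref{E-basic}, the matrix on the left has trace at most $\mu^{k}$. Hence $\theta\leq\mu$.

\emph{The matrix $C$ satisfies $C^{n}\leq C^{\ast}$.}
Take a term $c_{j_{0}j_{1}}\cdots c_{j_{n-1}j_{n}}$ of the entry $(j_{0},j_{n})$ of $C^{n}$. Two of its $n+1$ indices coincide, say $j_{p}=j_{p+m}$ with $1\leq m\leq n$, so it contains the cycle
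$$
w=c_{j_{p}j_{p+1}}\cdots c_{j_{p+m-1}j_{p}}.
$$
Each factor $c_{ij}$ equals $\theta^{-1}a_{ij}$ or $b_{ij}$. If all factors of $w$ come from $B$, then $w\leq\tr B^{m}\leq\mathbb{1}$. Otherwise, shift them cyclically so that the first comes from $\theta^{-1}A$. This exhibits $w$ as a term of
$$
\theta^{-k}\tr(AB^{i_{1}}\cdots AB^{i_{k}}),
\qquad
k\geq1,
\quad
k+i_{1}+\cdots+i_{k}=m\leq n,
$$
and so $w\leq\mathbb{1}$ by \eqref{E-theta}. Deleting $w$ therefore does not decrease the original term. What remains is a term of the entry $(j_{0},j_{n})$ of $C^{n-m}$, and $C^{n-m}\leq C^{\ast}$.

\emph{The solutions.}
By \eqref{E-basic} and the lower bound, a regular $\bm{x}$ is feasible with $\bm{x}^{-}A\bm{x}=\theta$ if and only if $C\bm{x}\leq\bm{x}$. Such a vector has the form \eqref{E-x}, since
$$
C^{\ast}\bm{x}=\bm{x}\oplus C\bm{x}\oplus\cdots\oplus C^{n-1}\bm{x}=\bm{x}.
$$
Conversely, for any regular $\bm{u}$ the vector $\bm{x}=C^{\ast}\bm{u}\geq\bm{u}$ is regular, and
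$$
C\bm{x}=(C\oplus\cdots\oplus C^{n})\bm{u}\leq C^{\ast}\bm{u}=\bm{x}.
$$
Thus the bound $\theta$ is attained, precisely at the vectors \eqref{E-x}.
\end{proof}

In \cite{Krivulin}, $\lambda$ is introduced as the largest eigenvalue of $A$ and then identified with the trace expression of Section~\ref{S-PR}. The theorem does not depend on this identification. If $A\bm{z}=\lambda\bm{z}$ with $\lambda$ and $\bm{z}$ nonzero, then $A^{n}\bm{z}$ is nonzero, and hence so is some product $a_{j_{0}j_{1}}\cdots a_{j_{n-1}j_{n}}$. A cycle in this product gives $\tr A^{m}>\mathbb{0}$ for some $1\leq m\leq n$, and again $\theta>\mathbb{0}$.

The two results on which the original proof relies now follow.

\begin{corollary}
For any $A,B\in\mathbb{X}^{n\times n}$:
\begin{enumerate}
\item If $A$ has spectral radius $\lambda>\mathbb{0}$, then the minimum of $\bm{x}^{-}A\bm{x}$ over regular vectors is $\lambda$, and the minimizers are $(\lambda^{-1}A)^{\ast}\bm{u}$ with $\bm{u}$ regular.
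\item The inequality $B\bm{x}\leq\bm{x}$ has a regular solution if and only if $\Tr(B)\leq\mathbb{1}$. Its regular solutions are then $B^{\ast}\bm{u}$ with $\bm{u}$ regular.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement is the theorem with the zero matrix as $B$. For the second, a regular solution satisfies $B^{m}\bm{x}\leq\bm{x}$ for all $m\geq1$, so $\Tr(B)\leq\mathbb{1}$ by \eqref{E-basic}. Under this condition, apply the theorem with $A=I$. The objective is identically $\mathbb{1}$, so $\theta=\mathbb{1}$ and all feasible vectors are minimizers. Finally, $(I\oplus B)^{\ast}=B^{\ast}$.
\end{proof}

The argument for the lower bound also shortens formula \eqref{E-theta}. For $\mathbb{R}_{\max,+}$, an equivalent expression is a special case of \cite[Algorithm~1]{Zorzenon}.

\begin{corollary}
Under the assumptions of Theorem~\ref{T-main}, $\theta$ equals the spectral radius $\rho$ of $AB^{\ast}$.
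\end{corollary}
\begin{proof}
The exponents in \eqref{E-theta} are less than $n$, so $AB^{i_{1}}\cdots AB^{i_{k}}\leq(AB^{\ast})^{k}$ and $\theta\leq\rho$. A minimizer $\bm{x}$ satisfies $B^{\ast}\bm{x}=\bm{x}$ and $A\bm{x}\leq\theta\bm{x}$. Hence $(AB^{\ast})^{k}\bm{x}\leq\theta^{k}\bm{x}$ for all $k\geq1$, and \eqref{E-basic} gives $\rho\leq\theta$.
\end{proof}

\subsection{Illustrative Examples}

We work in $\mathbb{R}_{\max,+}$ and begin with the data used in \cite{Krivulin},
$$
A=\begin{pmatrix}0&-3\\-5&-2\end{pmatrix},
\qquad
B=\begin{pmatrix}0&-8\\5&-3\end{pmatrix}.
$$
The largest term in \eqref{E-theta} is $\tr(AB)=a_{12}b_{21}=2$. In ordinary arithmetic, the first step of the proof says that the constraint $x_{1}+5\leq x_{2}$ forces the objective to be at least $-3+x_{2}-x_{1}\geq2$. The second step is confirmed by
$$
C=\begin{pmatrix}0&-5\\5&-3\end{pmatrix},
\qquad
C^{2}=C^{\ast}=\begin{pmatrix}0&-5\\5&0\end{pmatrix}.
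$$
The minimizers are the real vectors with $x_{2}=x_{1}+5$.

In the next example both matrices are reducible and $\lambda=\mathbb{0}$:
$$
A=\begin{pmatrix}\mathbb{0}&3&\mathbb{0}\\\mathbb{0}&\mathbb{0}&1\\\mathbb{0}&\mathbb{0}&\mathbb{0}\end{pmatrix},
\qquad
B=\begin{pmatrix}\mathbb{0}&\mathbb{0}&\mathbb{0}\\\mathbb{0}&\mathbb{0}&\mathbb{0}\\-2&\mathbb{0}&\mathbb{0}\end{pmatrix}.
$$
Up to a cyclic shift, the only cycle that contributes to \eqref{E-theta} is $a_{12}a_{23}b_{31}=2$. It has two factors from $A$, so $\theta=1$ and the theorem applies. We find
$$
C=\begin{pmatrix}\mathbb{0}&2&\mathbb{0}\\\mathbb{0}&\mathbb{0}&0\\-2&\mathbb{0}&\mathbb{0}\end{pmatrix},
\qquad
C^{3}=I\leq C^{\ast}=\begin{pmatrix}0&2&2\\-2&0&0\\-2&0&0\end{pmatrix}.
$$
The minimizers are the real vectors with $x_{1}-2=x_{2}=x_{3}$.

\end{document}
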